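# Cleaner Samples from Noisier Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy rankings it takes to manufacture one less noisy ranking. We are given $r$ independent samples from Mallows' model with parameter $\beta$ around an unknown order $\rho$. We must output one permutation whose law is close, in total variation, to Mallows' model with a larger parameter $\beta'$ around the same $\rho$. Reconstruction guarantees such as that of Rubinstein and Vardi [19] depend on $\beta^2r$, which suggests that $\beta'\approx\beta\sqrt r$ is attainable.

We show that it is not. Up to logarithmic factors, the best attainable parameter is $\max\{\beta,(\beta^2r)^{3/4}\}$. In particular, $\beta^{-2/3}$ samples improve on a single sample by at most a constant factor. The impossibility result is information-theoretic, and the matching algorithm runs in polynomial time. A tournament of noisy comparisons with bias $\gamma$ suffers no such loss: it yields $\beta'=\tilde\Theta(\gamma^2)$, which matches the precision with which it locates the items.

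## 1 Introduction

Suppose that several unreliable experts rank the same items. Can we combine their reports into a ranking that is distributed like the report of one better expert? If so, any procedure designed for a good expert could be run on a committee of poor ones, with no new analysis.

For pairwise comparisons this is easy: a majority vote turns $r\le\gamma^{-2}$ tournaments of bias $\gamma$ into one of bias $\Theta(\gamma\sqrt r)$. For rankings, the work of Rubinstein and Vardi [19] gives two reasons to expect the same. Their algorithm trades noise against samples through the quantity $\beta^2r$. Its first step also turns Mallows samples into other Mallows samples, on a padded set of items, without knowing the true order. We determine the actual rate of exchange between samples and noise.

### 1.1 The Models

There are $n$ items with an unknown true order $\rho$. The Kemeny distance $d_K(\pi,\rho)$ counts the pairs on which $\pi$ and $\rho$ disagree.

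**Mallows' model** [16]. The distribution $M_\beta(\rho)$ gives each permutation $\pi$ probability proportional to $e^{-\beta d_K(\pi,\rho)}$. The input consists of $r$ independent samples.

**Noisy comparisons** [5]. The input is a tournament. Each edge independently agrees with $\rho$ with probability $1/2+\gamma$.

In either model, a *converter with target $\beta'$* maps the input to a permutation that should be distributed as $M_{\beta'}(\rho)$. Its *error* is measured in total variation, for the worst $\rho$ (Definition 2.1).

### 1.2 Our Contributions

Throughout, $c$ and $C$ denote positive absolute constants.

| Input | Locates items to within | Best target $\beta'\le1$ |
|---|---|---|
| $r\le\beta^{-2/3}$ samples | $\tilde O(1/(\beta\sqrt r))$ | $\Theta(\beta)$ |
| $\beta^{-2/3}\le r\le\beta^{-2}$ samples | $\tilde O(1/(\beta\sqrt r))$ | $\tilde\Theta((\beta^2r)^{3/4})$ |
| One tournament | $\tilde O(1/\gamma^2)$ | $\tilde\Theta(\gamma^2)$ |

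Table 1: Conversion with error $n^{-2}$, for large $n$, $\beta\ge1/n$ and $\gamma\ge n^{-1/2}$. A sample with parameter $\beta'$ displaces items by about $1/\beta'$.

**Mallows' model.** The target $\beta'=\beta$ is attained by returning an input sample. With enough samples one can do better.

**Theorem 1.1.** *Let $\beta^2r\le1$, $0<\varepsilon\le1/2$, and*
$$\beta\le\beta'\le \frac{c\,(\beta^2r)^{3/4}}{\log^4(nr/\varepsilon)}.$$
*There is a polynomial-time converter from $r$ samples with parameter $\beta$ that has target $\beta'$ and error at most $\varepsilon$.*

The exponent $3/4$ is optimal, whatever the running time.

**Theorem 1.2.** *Let $n\ge\beta^{-2/3}$ and $C\max\{\beta,(\beta^2r)^{3/4}\}\le\beta'\le1$. Every converter from $r$ samples with parameter $\beta$ that has target $\beta'$ has error at least*
$$\max\left\{c\beta',\ 1-3\exp(-c\beta^{8/3}n)\right\}.$$

Thus improving $\beta$ by a large constant factor takes $\tilde\Theta(\beta^{-2/3})$ samples, although a constant number suffices to improve the typical location error by that factor.

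**Noisy comparisons.** The same sampling procedure gives a reduction between the two models.

**Theorem 1.3.** *If $0<\varepsilon\le1/2$ and $\beta'\le c\gamma^2/\log^3(n/\varepsilon)$, there is a polynomial-time converter from one tournament with target $\beta'$ and error at most $\varepsilon$. If $C\gamma^2\le\beta'\le1$ and $n\ge\gamma^{-2}$, every converter has error at least $c$.*

We do not determine the logarithmic factors, and our algorithms do not achieve zero error.

### 1.3 Techniques

Write $\theta=\beta\sqrt r$.

**The obstruction.** A sample with parameter $\beta'$ reports the *cyclic orientation* of three consecutive items with advantage $\Theta(\beta')$. Among $k\approx1/\theta$ nearby items, a converter cannot tell which triples are consecutive, so it must achieve this advantage on average over triples. The input holds evidence of strength $\theta$ about each triple. However, the evidence about different triples is mostly inconsistent, and one permutation can follow only a $1/\sqrt k$ fraction of it. This gives $\beta'=O(\theta^{3/2})$.

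**The algorithm.** We generate a Mallows sample by repeatedly splitting sets in two. Each round needs only the rank of each item within its current set, perturbed by independent Gaussian noise. We build almost unbiased estimates of these ranks from triples. A general lemma then replaces their unknown, dependent errors by independent Gaussian ones. The central limit theorem would give only polynomial accuracy here. The lemma gives accuracy $e^{-L}$ at the cost of a factor $O(L)$ in variance.

### 1.4 Related Work

**Reconstruction.** Braverman and Mossel [5] find maximum-likelihood orders in both models at constant noise, and [19] treats stronger noise. Chierichetti et al. [7] recover $\rho$ when $\min\{\beta^2,1\}r=\Omega(\log n)$, and conversion is then trivial. For comparisons with vanishing bias, see [11, 17]. Turvey [21] shows that nondegenerate Mallows laws on four or more items cannot be obtained by sorting independent random variables. We know of no earlier bounds for our conversion problems in the regime where $\rho$ cannot be recovered.

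**Conversions.** The least error of a converter is a deficiency in the sense of Le Cam [12]. Sample amplification [2] is a related problem, in which the noise is fixed and the number of samples grows. Efficient conversions are central to average-case reductions [6, 14, 15]. We borrow from that work the use of almost nonnegative kernels, and the passage from biased bits to several independent Gaussians.

**Other borrowed ideas.** Cyclic orientations enter rank correlation through Daniels' inequality [8] and the coefficient of Fisher and Lee [10]. Our dyadic union bound adapts de la Vega's argument for random tournaments [9]. The splitting rule rests on the known relation between Mallows' model and the asymmetric exclusion process (e.g., [3]). Lemma 4.4 builds on the Poisson estimator of an exponential (e.g., [4]).

## 2 Notations and Parameters

The location of item $x$ in $\pi$ is $\pi(x)$, and $s_{xy}(\pi)=\operatorname{sign}(\pi(y)-\pi(x))$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Algorithms may use real arithmetic and sample from explicit one-dimensional distributions.

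### 2.1 Conversion Settings

**Definition 2.1.** *A converter is a randomized map from inputs to permutations. It may depend on all parameters, but not on $\rho$. Its error for target $\beta'$ is the maximum over $\rho$ of the total variation distance between the law of its output and $M_{\beta'}(\rho)$.*

The *dislocation* of an order $\hat\rho$ is $\max_x|\hat\rho(x)-\rho(x)|$. Sorting by scores that are all within $\Delta$ of the true locations gives dislocation at most $2\Delta$, since only items within $2\Delta$ of each other can be misordered.

### 2.2 Properties of Mallows' Model

**Fact 2.2** (standard; cf. [13, 19]). *Let $J_1,\dots,J_m$ be disjoint sets, each consecutive in $\rho$. The restrictions of $\pi\sim M_\beta(\rho)$ to these sets are independent, with laws $M_\beta(\rho|_{J_i})$. They are also independent of the remaining information in $\pi$, namely the location set of each $J_i$ and the locations of all other items. The law of that information does not depend on the orders $\rho|_{J_i}$.*

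Indeed, $d_K(\pi,\rho)$ is the sum of the distances inside the $J_i$ and a function of the remaining information.

Define
$$e_{xy}=\rho(y)-\rho(x)+\tfrac12s_{xy}(\rho),\qquad g(u)=\tfrac u2\coth\tfrac u2,\qquad H(u)=\tfrac2\beta\left(g(u+\tfrac\beta2)-g(u-\tfrac\beta2)\right).$$

**Fact 2.3.** *Let $\beta\le1$. Then $\mathbb E\,s_{xy}(\pi)=H(\beta e_{xy})$. The function $H$ is odd and increasing, and $c\le H'\le C$ on $[-2,2]$. For an absolute constant $\delta\in(0,1)$,*
$$H^{-1}(h)=\sum_{j\text{ odd}}\alpha_jh^j\quad(|h|<\delta),\qquad|\alpha_j|\le\delta^{-j}.$$

*Proof.* With $q=e^{-\beta}$, two items at true distance $d$ are correctly ordered with probability $\frac{d+1}{1-q^{d+1}}-\frac d{1-q^d}$ [16]. This rearranges to the first claim. The function $g$ is even, has $g''>0$ on the real line, and is holomorphic for $|u|<2\pi$. This gives the stated properties of $H$, and a uniform bound on $H$ in the complex disc $|u|\le2$. The inverse function theorem and Cauchy's estimates give the expansion. ∎

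**Fact 2.4.** *Let $f\ge0$ be a function of $t$ independent samples on $k\le1/\beta$ items. Then $\mathbb Ef\le e^{2t\beta^2k^3}(\mathbb E_{\rm unif}f^2)^{1/2}$, where $\mathbb E_{\rm unif}$ refers to uniformly random permutations.*

*Proof.* Generate a sample by inserting the items in their true order. The offsets are independent, and the $i$th equals $j\in\{0,\dots,i-1\}$ with probability proportional to $e^{-\beta j}$. Its likelihood ratio with respect to the uniform law lies in $[e^{-\beta k},e^{\beta k}]$. The ratio therefore has second moment at most $1+3\beta^2k^2$. Multiply over the $tk$ offsets and apply Cauchy–Schwarz. ∎

### 2.3 Parameters

Let $\theta=\beta\sqrt r$ and $L=\lceil C_0\ln(nr/\varepsilon)\rceil$, taking $r=1$ for tournaments. A quantity is *negligible* if it is at most $C(nrL)^Ce^{-L}$. We choose the constant $C_0$ large enough that the total negligible error in our algorithms is below $\varepsilon$.

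### 2.4 Probabilistic Tools

**Fact 2.5.** *Let $u_1,\dots,u_k$ be i.i.d. Let $F$ be antisymmetric, with $|F|\le1$ and $\mathbb EF(u,u_1)=0$ for every $u$. For real $N_{xy}$ and $p\ge2$,*
$$\Big\|\sum_{x<y}N_{xy}F(u_x,u_y)\Big\|_p\le p\Big(\sum_{x<y}N_{xy}^2\Big)^{1/2}.$$

*Proof.* Martingale differences satisfy $\|\sum_iD_i\|_p^2\le(p-1)\sum_i\|D_i\|_p^2$ [18]. Apply this to $D_y=\sum_{x<y}N_{xy}F(u_x,u_y)$, and then to the terms of each $D_y$, revealing $u_y$ first. ∎

**Fact 2.6** (Andrews and Mallows [1]). *Let $U=\sum_{j\ge1}2E_j/j^2$, where the $E_j$ are independent standard exponentials. A centered Gaussian with random variance $U$ is standard logistic. Moreover, $\Pr[U\le1/L]=O(e^{-L})$.*

*Proof.* We have $\mathbb Ee^{-U\omega^2/2}=\prod_j(1+\omega^2/j^2)^{-1}=\pi\omega/\sinh(\pi\omega)$, the logistic characteristic function. Markov's inequality with $\omega=L$ gives the tail bound. ∎

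**Fact 2.7** (matrix Chernoff [20]). *Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices, each of operator norm at most $b$. If $\mathbb ES\preceq(V/6)\,\mathrm{Id}$, then $\Pr[S\not\preceq V\,\mathrm{Id}]\le k2^{-V/b}$.*

## 3 Sampling from Noisy Ranks

This section gives the procedure shared by both converters. Sections 4 and 6 supply its input.

Let $\mathcal P$ be a partition of the items, and let $A(x)$ be the cell containing $x$. The centered rank of $x$ in its cell is
$$\operatorname{rk}(x)=\tfrac12\sum_{y\in A(x)}s_{yx}(\rho).$$
A *rank query with noise $\tau$* takes $\mathcal P$ and returns fresh independent variables $Z_x\sim N(\operatorname{rk}(x),\tau^2)$, one for each item.

**Theorem 3.1.** *If $(\beta'\tau)^2\le1/L$, then $2L$ adaptive rank queries suffice to sample from $M_{\beta'}(\rho)$ in polynomial time, with negligible error.*

*Proof.* Maintain an ordered partition, initially a single cell. In each round, query the current partition. For each $x$, draw $U_x$ as in Fact 2.6 and put
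$$Z'_x=\beta'Z_x+N\big(0,\max\{0,U_x-(\beta'\tau)^2\}\big).$$
Replace each cell $A$ by $A^-=\{x\in A:Z'_x<0\}$ followed by $A\setminus A^-$. After $2L$ rounds, list the cells in order, ordering each cell arbitrarily.

By Fact 2.6, at negligible cost we may assume that the variables $Z'_x-\beta'\operatorname{rk}(x)$ are independent standard logistics. Then the items enter $A^-$ independently, with probabilities $p_x=1/(1+e^{\beta'\operatorname{rk}(x)})$. Hence
$$\Pr[A^-=S]\ \propto\ \exp\Big(-\beta'\sum_{x\in S}\operatorname{rk}(x)\Big)=\exp\Big(-\beta'\operatorname{inv}(S)+\tfrac{\beta'}2|S|\,|A\setminus S|\Big),$$
where $\operatorname{inv}(S)$ counts pairs $x\in S$, $y\in A\setminus S$ with $y$ before $x$ in $\rho$.

Conditioned on $|A^-|=j$, this is the law of the set of the first $j$ items of a sample from $M_{\beta'}(\rho|_A)$. Given that set, the two parts of such a sample are independent Mallows samples. We therefore have an invariant: ordering every cell by an independent Mallows sample produces a permutation with law $M_{\beta'}(\rho)$.

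It remains to show that the cells become singletons. The centered ranks are symmetric about zero, so $\sum_{x\in A}p_x=|A|/2$. The expected number of pairs of $A$ separated in a round is
$$\sum_{x\ne y}p_x(1-p_y)\ge\frac{|A|^2-|A|}4=\frac12\binom{|A|}2.$$
So some pair remains unseparated with probability at most $n^22^{-2L}$. ∎

## 4 Converting Noisy Orders (Mallows' Model)

In this section we prove Theorem 1.1.

**Proof outline.** Half of the samples give a rough order, which reduces a rank query to local problems (Subsection 4.1). We construct an almost unbiased estimator for each local problem (Subsection 4.2) and bound its fluctuations (Subsection 4.3). We then make its error Gaussian (Subsection 4.4) and apply Theorem 3.1 (Subsection 4.5).

For a large constant $C_1$, set
$$\ell=2\lceil C_1\sqrt L/\theta\rceil,\qquad Q=2L\lceil32L/\delta^2\rceil,\qquad R=\lfloor r/(88LQ)\rfloor.$$
The hypothesis gives $r\theta=\theta^3/\beta^2\ge KL^8$, where $K$ is as large as we wish if the constant in the theorem is small enough. Consequently,
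$$Q\beta^2(11\ell)^3\le1,\qquad R\ge\ell L^3,\tag{1}$$
and $\beta\ell$ is below any prescribed constant.

### 4.1 A Rough Order

Take pairwise majorities over $\lfloor r/2\rfloor$ samples. By Fact 2.3, a pair at true distance at least $\ell/2$ has bias at least $c\beta\ell$. Hoeffding's inequality shows that all these majorities are correct, except with negligible probability. One plus the number of majority predecessors of $x$ is then within $\ell/2$ of $\rho(x)$. Sorting by this score gives dislocation at most $\ell$.

Condition on this outcome, and relabel the items so that $|\rho(x)-x|\le\ell$ for all $x$. Cut $[n]$ into consecutive *blocks* of length $\ell$, the last possibly shorter. For a block $I$, let $I'$ and $I''$ be the sets of items within $2\ell$ and $4\ell$ of $I$, respectively. We use three properties.

1. If $x\in I$ and $y\notin I'$, then $s_{yx}(\rho)=\operatorname{sign}(x-y)$.
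2. Every item that lies between two items of $I'$ in $\rho$ belongs to $I''$.
3. The set $I''$ is contained in $J_I=\{z:\rho(z)\text{ is within }5\ell\text{ of }I\}$, which is consecutive in $\rho$ and has at most $11\ell$ items. Distinct blocks whose indices agree modulo $11$ have disjoint sets $J_I$.

Fix a partition $\mathcal P$ and a block $I$. By property 1, for $x\in I$ the rank $\operatorname{rk}(x)$ differs by a known amount from
$$\mu^*_x=\tfrac12\sum_{y\in A(x)\cap I'}s_{yx}(\rho).$$

### 4.2 An Almost Unbiased Estimator

A *pack* consists of $Q$ samples, divided into $2L$ equal groups. For $x,y\in I''$, let $h^{(i)}_{xy}$ be the average of $s_{xy}$ over group $i$, clipped to $[-\delta/2,\delta/2]$. Put
$$F_{xy}=\sum_{j\le2L,\ j\text{ odd}}\alpha_j\prod_{i=1}^jh^{(i)}_{xy}.$$
The matrix $F$ is antisymmetric, with entries in $[-1,1]$.

Let $m=|I''|\le9\ell$. Define a linear map $\mathcal D$ on $m\times m$ matrices, and an estimator $X\in\mathbb R^I$, by
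$$(\mathcal DF)_{xy}=F_{xy}+\frac1{m+1}\sum_{z\in I''}(F_{yz}+F_{zx}),\qquad X_x=\frac1\beta\sum_{y\in A(x)\cap I'}(\mathcal DF)_{yx}.$$
We always have $|X|\le15\ell^{3/2}/\beta$.

**Claim 4.1.** $|\mathbb EX-\mu^*|=O(\ell^{3/2}e^{-L}/\beta)$.

*Proof.* For $x,y\in I''$, the mean $h=H(\beta e_{xy})$ satisfies $|h|\le C\beta\ell\le\delta/4$. By Hoeffding's inequality, clipping changes the expectation of a group average by at most $2e^{-L}$. The groups are independent, and the truncated series for $H^{-1}$ is $O(1)$-Lipschitz on $[-\delta/2,\delta/2]$. Its omitted tail at $h$ is at most $4^{-2L}$. Hence $\mathbb EF_{xy}=\beta e_{xy}+O(e^{-L})$.

For $x,y\in I'$, property 2 gives $\frac12\sum_{z\in I''}(s_{yz}(\rho)+s_{zx}(\rho))=\rho(x)-\rho(y)$. Therefore
$$\sum_{z\in I''}(e_{yz}+e_{zx})=(m+1)(\rho(x)-\rho(y)),$$
and $(\mathcal De)_{xy}=\frac12s_{xy}(\rho)$. Summing the entrywise errors proves the claim. ∎

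### 4.3 Bounding the Fluctuations

Each coordinate of $\beta X$ is a sum of $O(\ell)$ bounded terms. The map $\mathcal D$ nearly removes the part of $F$ that depends on one item at a time, so these sums have size only $\sqrt\ell$.

**Claim 4.2.** *For every unit vector $v$ and every $p\ge2$, $\|\langle v,X\rangle\|_p\le Cp\sqrt\ell/\beta$.*

*Proof.* The estimator depends only on the restrictions of the pack to $J_I$. By Facts 2.2 and 2.4 and by (1), it suffices to prove the bound when these restrictions are uniform. Generate them by giving each item an independent uniform label $u_x\in[0,1]^Q$ and sorting by each coordinate. Then $F_{xy}=F(u_x,u_y)$ for an antisymmetric function $F$.

Let $f(u)=\mathbb EF(u,u_y)$, and write
$$F_{xy}=f(u_x)-f(u_y)+\tilde F(u_x,u_y).$$
The function $\tilde F/3$ satisfies the hypotheses of Fact 2.5.

We have $\beta\langle v,X\rangle=\langle N,\mathcal DF\rangle$, where $N_{yx}=v_x$ for $x\in I$, $y\in A(x)\cap I'$, and all other entries are zero. Thus $|N|\le\sqrt m$. The map $\mathcal D$ divides the matrix $(f(u_x)-f(u_y))_{xy}$ by $m+1$, so that part contributes at most $2\sqrt m$ in absolute value. The rest is $\langle\mathcal D^*N,\tilde F\rangle$. By Cauchy–Schwarz, $\mathcal D$ has operator norm at most $3$ with respect to the Frobenius norm. Fact 2.5 now bounds the $L^p$ norm of this term by $Cp\sqrt m$. ∎

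**Corollary 4.3.** *Let $X_1,\dots,X_{2R}$ come from independent packs, and let $V=C_2R\ell/\beta^2$ for a large constant $C_2$. Then $\sum_tX_tX_t^\top\preceq V\,\mathrm{Id}$ except with negligible probability.*

*Proof.* Apply Claim 4.2 with $p=L$ to each coordinate. Except with negligible probability, all $|X_t|^2\le C\ell^2L^2/\beta^2$. Replace any vector that violates this bound by zero. The case $p=2$ gives $\mathbb EXX^\top\preceq(C\ell/\beta^2)\mathrm{Id}$. Now apply Fact 2.7, using $R\ge\ell L^3$. ∎

### 4.4 Making the Error Gaussian

The procedure in the next lemma does not need to know the distribution of its input.

**Lemma 4.4.** *Let $X_1,\dots,X_{2R}$ be i.i.d. vectors with mean $\mu$ and $|X_t|\le b$. Suppose that $\sum_tX_tX_t^\top\preceq V\,\mathrm{Id}$ with probability at least $1-\eta$, and put $\tau^2=4LV/R^2$. From these vectors, $V$ and $L$, one can compute in polynomial time a vector whose total variation distance from $N(\mu,\tau^2\mathrm{Id})$ is*
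$$O\big(Re^{-L}+(\eta+e^{-R/3})\,b/\tau\big).$$

*Proof.* Let $\varphi$ be the density of $N(0,2L)$, and let $\nu$ be the signed measure with density $(1+\xi/(2L))\varphi(\xi)$. It has total mass $1$, negative mass at most $e^{-L}$, and Fourier transform $(1+i\omega)e^{-L\omega^2}$. Let $\nu^+$ be its normalized positive part.

*The procedure.* Let the vectors arrive at the times of a Poisson process of rate $R$ on $[0,1]$. For the analysis, extend the i.i.d. sequence beyond $2R$. Start with $S=0$. Accept $X_t$ if $t\le2R$ and $S+X_tX_t^\top\preceq V\,\mathrm{Id}$, and in that case add $X_tX_t^\top$ to $S$. At time $1$, draw independent $\xi_t\sim\nu^+$ and output
$$Z=\frac1R\sum_{t\text{ accepted}}\xi_tX_t+N\Big(0,\ \tau^2\mathrm{Id}-\frac{2L}{R^2}S\Big).$$
The last covariance is at least $\tau^2\mathrm{Id}/2$.

*Two small changes.* Let $\mathcal A_s$ be the set of vectors that would be accepted at time $s$, which is determined by the earlier arrivals. With $X$ an independent copy of $X_1$, put
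$$\mu_s=\mathbb E_X\big[X\mathbf 1\{X\in\mathcal A_s\}\big],\qquad\Delta=\mu-\int_0^1\mu_s\,ds.$$
The expected number of rejections equals $R\,\mathbb E\int_0^1\Pr_X[X\notin\mathcal A_s]\,ds$. By the hypothesis and a Poisson tail bound, it is at most $2R\eta+Re^{-R/3}$. Thus $\mathbb E|\Delta|\le b(2\eta+e^{-R/3})$. Given the arrivals, $Z$ contains an independent $N(0,\tau^2\mathrm{Id}/2)$ summand. Replacing $Z$ by $Z+\Delta$ therefore changes its law by at most $\mathbb E|\Delta|/\tau$.

Next replace $\nu^+$ by $\nu$ for each of the at most $2R$ multipliers. This changes the law by at most $(1+2e^{-L})^{2R}-1$. That is $O(Re^{-L})$ when $Re^{-L}\le1$, and otherwise the lemma is trivial.

*The resulting signed measure is exactly Gaussian.* Given the arrivals, its Fourier transform at $\omega$ is
$$G_1\exp\big(i\langle\mu,\omega\rangle-\tau^2|\omega|^2/2\big),$$
where
$$G_s=\exp\Big(-i\int_0^s\langle\mu_u,\omega\rangle\,du\Big)\prod_{t\text{ accepted by time }s}\Big(1+\frac{i\langle X_t,\omega\rangle}R\Big).$$
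The process $G$ is bounded. Its jumps have compensator $iG_{s-}\langle\mu_s,\omega\rangle\,ds$, which cancels its continuous drift. So $G$ is a martingale, and $\mathbb EG_1=1$. ∎

### 4.5 Answering the Queries

For each of the $2L$ queries, take $11$ fresh batches of $2R$ packs. This uses $44LRQ\le r/2$ samples in total. A block $I$ uses the batch given by its index modulo $11$. It computes $X_1,\dots,X_{2R}$, applies Lemma 4.4 with its own randomness, and adds the known offsets $\operatorname{rk}(x)-\mu^*_x$.

Given the earlier rounds, the outputs of different blocks are independent, by property 3 and Fact 2.2. Their noise level satisfies
$$\tau^2=\frac{4C_2L\ell}{\beta^2R}=O\big(L^{9/2}/\theta^3\big).$$
Since $\ell^{3/2}/(\beta\tau)=O(\ell\sqrt R)=O(r^{3/2})$, both the bias in Claim 4.1 and the error in Lemma 4.4 have negligible effect in total variation.

Finally, $\beta'\le c\theta^{3/2}/L^4$ gives $(\beta'\tau)^2\le1/L$. Theorem 3.1 completes the proof of Theorem 1.1. ∎

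## 5 The Lower Bound (Mallows' Model)

In this section we prove Theorem 1.2. A converter may ignore samples, so we raise $r$ to $\lceil\beta^{-2/3}\rceil$ if it is smaller. The hypothesis then makes $\beta'/\theta^{3/2}$ as large a constant as we wish. In particular, $\theta\le1/4$. Let $k$ be the power of two in $(1/(2\theta),1/\theta]$. Then
$$4\le k\le\beta^{-2/3}\le\min\{n,r\},\qquad r\beta^2k^2\le1.\tag{2}$$

### 5.1 A Guessing Game

The cyclic orientation of a triple of distinct items under $\sigma$ is
$$\chi_\sigma(x,y,z)=s_{xy}(\sigma)+s_{yz}(\sigma)+s_{zx}(\sigma)\in\{-1,1\}.$$

Consider the following game on $k$ items. Nature picks a uniformly random ordered triple $T$ of distinct items. The true order $\rho_T$ lists $T$ first, and then the other items in increasing order. The player sees $r$ samples from $M_\beta(\rho_T)$, outputs a permutation $\sigma$, and earns $\chi_\sigma(T)$. Let $v$ be the optimal expected payoff.

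**Lemma 5.1.** $v=O(\theta^{3/2})$.

By contrast, a genuine sample from $M_{\beta'}(\rho_T)$ has expected payoff
$$v'=\frac{1-2q+2q^2-q^3}{1+2q+2q^2+q^3}\ge c\beta',\qquad q=e^{-\beta'},$$
by Fact 2.2. We prove the lemma in the next two subsections.

### 5.2 Linearizing the Payoff

In Subsections 5.2 and 5.3, expectations refer to samples $\pi_1,\dots,\pi_r$ centered at the identity, unless we say otherwise. Put
$$W_{xy}=\sum_ts_{xy}(\pi_t),\qquad\phi_y=\exp\Big(-\beta\sum_{x<y}W_{xy}\Big).$$
Each sample contributes to $\sum_{x<y}W_{xy}$ a term in $[-k,k]$ with nonnegative mean. Hoeffding's lemma and (2) give
$$\mathbb E\phi_y^p\le e^{p^2/2}\qquad(p>0).\tag{3}$$

The likelihood ratio of $\rho_T$ to the identity is
$$\mathcal L_T=\prod_{y\in T}\phi_y\cdot\exp\Big(\beta\sum W_{xy}\Big),$$
where the sum is over pairs $x<y$ of $T$ that $T$ lists in increasing order. We have
$$v=\frac1{k(k-1)(k-2)}\,\mathbb E\max_\sigma\sum_T\mathcal L_T\chi_\sigma(T).$$

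Fix $x<y<z$, and put $(a_1,a_2,a_3)=\beta(W_{xy},W_{yz},W_{xz})$. The six orderings of these items contribute $\phi_x\phi_y\phi_z\chi_\sigma(x,y,z)$ times
$$e^{a_1+a_2+a_3}+e^{a_1}+e^{a_2}-e^{a_1+a_3}-e^{a_2+a_3}-1=a_1+a_2-a_3+O(\zeta^2e^\zeta),$$
where $\zeta=\sum_i|a_i|$. Each $a_i/\theta$ has mean $O(\sqrt r\beta k)=O(1)$ by Fact 2.3, and has subgaussian fluctuations of constant size. By (3) and Hölder's inequality, the remainder contributes $O(\theta^2)$ to $v$. Hence
$$v\le\frac{C\beta}{k^3}\,\mathbb E\Gamma+C\theta^2,\qquad\Gamma=\max_\sigma\sum_{x<y<z}\phi_x\phi_y\phi_z\,\chi_\sigma(x,y,z)(W_{xy}+W_{yz}+W_{zx}).\tag{4}$$

### 5.3 No Permutation Follows the Cyclic Evidence

**Claim 5.2.** $\mathbb E\Gamma=O(k^{5/2}\sqrt r)$.

*Proof.* For each $t$, draw $k$ independent uniform points in $[0,1]$ and assign them to the items, in increasing order along $\pi_t$. Call these labels $u^t_x$. If the $\pi_t$ were uniform, all labels would be independent. Put
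$$\Omega_{xy}=\sum_t\big(\operatorname{sign}(u^t_y-u^t_x)-2(u^t_y-u^t_x)\big).$$
The function in this sum satisfies the hypotheses of Fact 2.5. Its linear terms cancel around a triangle, so we may replace $W$ by $\Omega$ in the last factor of (4).

For fixed $z$, we have $\chi_\sigma(x,y,z)=s_{xy}(\sigma')$, where $\sigma'$ is the cyclic rotation of $\sigma$ that ends in $z$. Group the terms of $\Gamma$ by the item that is not an index of $\Omega$. This gives
$$\Gamma\le\Big(\sum_z\phi_z\Big)\max_{\sigma,w}\sum_{x<y}w_xw_ys_{xy}(\sigma)\Omega_{xy},\tag{5}$$
where $0\le w_x\le\lceil\phi_x\rceil$. The sum is affine in each $w_x$, so we may take $w$ to be an integer vector.

*A dyadic decomposition.* At level $j=1,\dots,\log_2k$, cut $\sigma$ into $2^j$ equal consecutive parts. For $x<y$, let $N^{(j)}_{xy}=w_xw_ys_{xy}(\sigma)$ if $x$ and $y$ are first separated at level $j$. Let all other entries be zero. For fixed $w$ there are at most $2^{jk}$ possible matrices $N^{(j)}$. Cauchy–Schwarz inside each part of level $j-1$ gives
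$$|N^{(j)}|^2\le k2^{-j}\sum_xw_x^4.\tag{6}$$

*A union bound for uniform samples.* For a fixed matrix $N$ of this kind, $\langle N,\Omega\rangle$ is a sum of $r$ independent centered variables with $L^p$ norms at most $p|N|$. Bernstein's inequality bounds it by $C|N|(\sqrt{r\lambda}+\lambda)$, except with probability $2e^{-\lambda}$. For $\lambda\ge k$ this bound is at most $2C|N|\lambda\sqrt{r/k}$, because $r\ge k$.

Let $Y\ge0$ be the least number such that
$$\langle N^{(j)},\Omega\rangle\le2C|N^{(j)}|\sqrt{r/k}\,\Big(3jk+\sum_xw_x+Y\Big)\tag{7}$$
for all $j$, all $\sigma$ and all $w\in\mathbb Z_{\ge0}^k$. Since $\sum_w\exp(-\sum_xw_x)\le2^k$,
$$\Pr_{\rm unif}[Y>\lambda]\le2\cdot2^k\sum_{j\ge1}2^{jk}e^{-3jk-\lambda}\le e^{-\lambda}.$$

*Returning to Mallows samples.* Adding the labels does not change the likelihood ratio used in Fact 2.4. That fact and (2) give $\Pr[Y>\lambda]\le e^{2k-\lambda/2}$, so $\|Y\|_3=O(k)$.

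Let $\Phi_p=\sum_x(1+\phi_x)^p$. Summing (7) over $j$ and using (5) and (6),
$$\Gamma\le C\sqrt r\;\Phi_1\,\Phi_4^{1/2}\,(k+\Phi_1+Y).$$
By (3), both $\|\Phi_1\|_3$ and $\|\Phi_4\|_3$ are $O(k)$. Hölder's inequality completes the proof. ∎

Substituting in (4) gives $v=O(\theta/\sqrt k+\theta^2)=O(\theta^{3/2})$. This proves Lemma 5.1. ∎

### 5.4 From the Game to Total Variation

We may now assume that $v\le v'/4$. Take $m=\lfloor n/k\rfloor$ disjoint blocks of $k$ items, and draw an independent triple $T_i$ in each. Let $\rho$ list the blocks one after another, each in the order $\rho_{T_i}$, followed by the leftover items in a fixed order.

For a genuine sample $\sigma\sim M_{\beta'}(\rho)$, the payoffs $\chi_\sigma(T_i)$ are i.i.d. with mean $v'$, by Fact 2.2.

Now let $\sigma$ be the output of a converter. By the same fact, the $T_i$ are independent given the input, and the conditional law of $T_i$ depends only on the restrictions to block $i$. Let $\psi_i\in[-1,1]$ be the best conditional expected payoff in that block. The $\psi_i$ are i.i.d. with mean $v$. Given the input and $\sigma$, the payoffs are independent, with means at most $\psi_i$.

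The total variation distance between the two joint laws of $(\rho,\sigma)$ is at most the converter's error. The first block alone shows that this distance is at least $(v'-v)/2\ge c\beta'$.

For the second bound, test whether the average payoff exceeds $3v'/4$. Apply Hoeffding's inequality with deviation $v'/4$ three times: to the genuine payoffs, to the $\psi_i$, and conditionally to the converter's payoffs. The distance is at least $1-3\exp(-mv'^2/32)$. Since $m\ge n\beta^{2/3}/2$ and $v'\ge c\beta$, Theorem 1.2 follows. ∎

## 6 Converting Noisy Comparisons

In this section we prove Theorem 1.3.

### 6.1 Algorithm

**Gaussian comparisons.** We first use the standard conversion of [6, 15]. Encode a comparison as $B\in\{-1,1\}$, with mean $2\gamma s$ for $s=s_{xy}(\rho)$. Let $\mu=\gamma/\sqrt L$, and let $\varphi_\pm$ be the density of $N(\pm\mu,1)$. The signed density
$$\frac{\varphi_+(z)+\varphi_-(z)}2\Big(1+\frac{B\tanh(\mu z)}{2\gamma}\Big)$$
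has mass $1$, and its expectation over $B$ is $\varphi_s$. It is negative only where $|z|>2\sqrt L$, and its negative mass is $O(e^{-L})$. Sampling from its normalized positive part and rescaling gives $G\sim N(s,L/\gamma^2)$, up to negligible error.

Let $\kappa^2=4L^2/\gamma^2$. Draw independent $g_1,\dots,g_{4L}\sim N(0,\kappa^2)$, with average $\bar g$. The variables $G+g_i-\bar g$ are independent with law $N(s,\kappa^2)$. Doing this for every pair gives $4L$ independent arrays of Gaussian comparisons.

**Rank queries.** Suppose we know an order of dislocation at most $\ell$. This order determines $s_{yx}(\rho)$ for pairs more than $2\ell$ apart in it. For the other pairs, substitute the entries of a fresh array in the definition of $\operatorname{rk}(x)$.

The result is an unbiased Gaussian vector. Its covariance is $\kappa^2/4$ times the Laplacian of a known graph of maximum degree at most $4\ell$, so it is at most $2\ell\kappa^2\,\mathrm{Id}$. Adding the missing covariance answers a rank query with $\tau^2=2\ell\kappa^2$.

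**The rough order.** We refine the order in stages, as in the multistage algorithm of Mao, Weed and Rigollet [17]. Start with any order and $\ell=n$. Query the partition with one cell, and sort by the answers. Except with negligible probability, the new dislocation is at most $2\tau\sqrt{2L}=4\kappa\sqrt{\ell L}$. This is at most $\ell/2$ whenever $\ell\ge64\kappa^2L$.

After at most $2L$ stages we reach $\ell\le64\kappa^2L$. The remaining $2L$ arrays answer rank queries with $\tau^2=O(L^5/\gamma^4)$. Theorem 3.1 therefore applies when $\beta'\le c\gamma^2/L^3$.

### 6.2 Lower Bound

Suppose that $C\gamma^2\le\beta'\le1$ and $n\ge\gamma^{-2}$, so that $d=\lceil1/\beta'\rceil<n$. Take two orders that differ by exchanging items $x,y$ at distance $d$. By Fact 2.3, the means of $s_{xy}$ under their target distributions differ by an absolute constant. The targets are therefore at total variation distance at least some constant $c_1>0$.

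The two tournament laws differ on $2d-1$ independent edges. By Pinsker's inequality, their distance is $O(\gamma\sqrt d)$, which is at most $c_1/2$ when $C$ is large. A converter cannot increase this distance, so its error is at least $c_1/4$. ∎
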